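# HOW MUCH OF A DIFFUSION BOTTLENECK DOES TRAINING USE? SHARP WIDTH GAPS FOR GAUSSIAN AND MIXTURE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis of bottlenecked diffusion models finds the prediction target and timestep density under which a training loss minimizer generates Gaussian data best. We determine how far this optimum is from the best network of the same width. Our setting is population flow matching in $\mathbb R^D$ with isotropic noise, ODE sampling, and outputs in a fixed $m$-dimensional subspace. For any data law with finite second moments, the infimal squared Wasserstein error equals the normalized training loss minimized over both networks and noise–data couplings. For Gaussian data with distinct positive eigenvalues, optimally tuned standard training loses a factor of at most two in width, and two is sharp. With a suitable target, a linear time-gated network of width $\lfloor D/2\rfloor$ is exact, whereas loss minimizers in the same class need width $D-1$. We compute the exact kinetic energy that this saving costs, and show that the search for the best subspace has no spurious local minima. For nonlinear networks that read the whole input, the gap can be maximal. We construct Gaussian mixtures with widely separated means on which output width one achieves squared error below $\delta$. On these mixtures, standard training at any width $m<D$ has squared error at least $(1-\delta)(D-m)$, however the target and timesteps are tuned.

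## 1 INTRODUCTION

A flow-matching model is fitted by regression and judged by the distribution it generates (Lipman et al., 2023; Liu et al., 2023). With unlimited capacity, one network is optimal for both purposes. Under a bottleneck the two optima can differ.

Anonymous (2027) analyzes the regression optimum for Gaussian data and a linear time-gated network of width $m$. That analysis has two main conclusions. **Training selects eigendirections.** The minimizer reproduces the data variance along $m$ eigendirections and leaves a default variance $\sigma^2$, set by the prediction target, along the rest. **The selection can be optimized.** A suitable timestep density makes training choose the best $m$ eigendirections.

These conclusions compare loss minimizers with one another. We ask: *How much better can the same bottleneck generate if it need not minimize the standard loss?*

A network cannot alter the noise outside its output subspace, but it can read that noise and write coordinates that fit it. Directions can therefore be omitted for free whenever the data have the correct *marginal* there, even if they depend strongly on the remaining directions. For example, between an eigendirection of variance above $\sigma^2$ and one of variance below $\sigma^2$ lies a direction of variance exactly $\sigma^2$. Omitting it lets one unit serve both eigendirections. Standard training misses this possibility.

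Our contributions are as follows.

- **An exact generation floor.** In Section 4, we identify the best error of an output bottleneck for any data with finite second moments. It equals the normalized training loss under the best coupling. For Gaussian data, a linear time-gated network attains it.
- **A sharp factor of two for Gaussian data.** In Section 5, we show that the optimal design of Anonymous (2027) can be improved by a factor of two in width and no more, even by nonlinear networks. We also show that the search over subspaces has no spurious local minima, and we find the exact transport cost of exact generation.
- **A factor of $D$ for mixture data.** In Section 6, we construct widely separated mixtures on which one output direction suffices, given access to the whole input, while standard training needs all $D$.

## 2 Related Work

**Bottlenecks and loss floors.** Zheng et al. (2025) bound the flow-matching loss from below when the width is smaller than the token dimension. Kim (2026) and Kang et al. (2026) obtain target-dependent floors for rank and input constraints. Chen & Zhou (2026) measure the output floor and note that, under velocity prediction, the initial noise survives outside the output subspace. These floors concern regression with independent noise. Ours concerns generation and holds however the network is obtained.

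Levine & Weiss (2026) and Martin et al. (2026) describe which directions a trained bottleneck retains, and Karimian et al. (2026) bound the error of spectrally truncated samplers. The closest work is Anonymous (2027), whose model we adopt and whose optimum is our benchmark.

**Low-rank transport.** The matrix fact behind the factor of two is known. Del Corso et al. (2019, Theorems 3 and 9) show that a matrix is unitary plus rank $m$ exactly when at most $m$ singular values lie on each side of one. They also compute the Frobenius distance to this set. After rescaling, their distance is the expression in our Theorem 2, and our construction pairs singular values as they do. We show that this expression also limits all nonlinear flows and is attained by a time-gated flow.

Kong & Chaudhuri (2020) give rank obstructions for Sylvester flows between Gaussians. Baptista et al. (2026) observe that $k$ planar layers modify a Gaussian through at most $2k$ functionals. They also show that optimal transport from an anisotropic reference can have unnecessarily high rank. Our reference is isotropic.

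**Couplings and landscapes.** Dependent noise–data couplings have been built from minibatch optimal transport (Pooladian et al., 2023) and from normalizing flows (Berthelot et al., 2026). Ours is a subspace detour in the sense of Muzellec & Cuturi (2019): it is optimal on a subspace and is completed conditionally. Theorem 3 extends the benign landscape of principal component analysis (Baldi & Hornik, 1989), which is its case $\sigma=0$. Section 6 uses the idea that separated scales make a transport triangular, known for optimal transport from Carlier et al. (2010).

## 3 Problem Setup

We follow Anonymous (2027), allowing more general data, predictors and couplings. Generation is evaluated against the training distribution, which is their case $d=D$.

**Data and prediction target.** Let $x\sim\mu$ have finite second moments, let $\epsilon\sim\mathcal N(0,I_D)$, and put $z_t=tx+(1-t)\epsilon$. For $\alpha\in(0,1]$, write

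$$\sigma=\frac{1-\alpha}{\alpha},\qquad \rho(t)=1-t+\sigma t,\qquad y^\alpha=\alpha(x-\sigma\epsilon).$$

The target $y^\alpha$ gives $x$-prediction at $\sigma=0$ and $v$-prediction at $\sigma=1$. By *Gaussian data* we mean $\mu=\mathcal N(0,H)$, where $H$ has orthonormal eigenvectors $e_i$ and eigenvalues $\lambda_i=s_i^2$ with $s_1>\dots>s_D>0$.

**Predictor classes.** Let $1\le m<D$ and $n=D-m$. The class $\mathcal O_m$ contains all Borel predictors $f(z;t)$ with values in some $m$-dimensional subspace $\mathcal U$ that does not depend on $t$. We call $N=\mathcal U^\perp$ the *omitted subspace* and write $P_{\mathcal U},P_N$ for the orthogonal projections. The class contains the linear time-gated predictors

$$\mathcal F_m=\{U\operatorname{diag}(\gamma(t))V^\top z:\ U,V\in\mathbb R^{D\times m},\ \gamma\text{ continuous}\}.$$

**Generated distribution.** Sampling solves

$$\dot Z_t=\frac{f(Z_t;t)/\alpha+(\sigma-1)Z_t}{\rho(t)},\qquad Z_0\sim\mathcal N(0,I_D). \tag{1}$$

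Statements about generation concern predictors for which (1) almost surely has a unique solution continuous on $[0,1]$. We write $\operatorname{err}(f)=W_2^2(\operatorname{Law}(Z_1),\mu)$.

**Training loss and coupling.** For a coupling $\pi$ of $(x,\epsilon)$ and a positive timestep density $w$, the velocity loss is

$$\mathcal L_w^\pi(f)=\int_0^1\frac{w(t)}{\rho(t)^2}\,\mathbb E_\pi\big\|f(z_t;t)/\alpha-(x-\sigma\epsilon)\big\|^2dt. \tag{2}$$

We assume $c_w:=\int_0^1w/\rho^2<\infty$, which is automatic for $\alpha<1$. *Standard training* means minimizing (2) with $x$ and $\epsilon$ independent.

**The spectral benchmark.** For Gaussian data, let

$$\Psi_m(\alpha)=\min_{|J|=D-m}\ \sum_{j\in J}(s_j-\sigma)^2,$$

with $\Psi_k=0$ for $k\ge D$. Anonymous (2027, Theorem 3 and Equation 40) proves that $\Psi_m(\alpha)$ is the least error of a standard loss minimizer in $\mathcal F_m$ as $w$ varies.

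## 4 The Generation Floor: What a Bottleneck Can Achieve

We first characterize the best network for arbitrary data, and then specialize to Gaussian data. Proofs are in Appendix A.

### 4.1 Arbitrary Data: Only the Omitted Marginal Matters

**Definition 1 (Marginal defect).** For a subspace $N$, set

$$\varphi(N)=W_2^2\big(\operatorname{Law}(P_Nx),\ \mathcal N(0,\sigma^2P_N)\big),\qquad \Phi_m(\alpha)=\min_{\dim N=D-m}\varphi(N).$$

The minimum exists because $\varphi$ is continuous in $P_N$.

**Theorem 1 (Generation floor).** *Let $\mu$ have finite second moments. Fix $\alpha$, $w$ and $N$, and let $f$ range over predictors with values in $N^\perp$. Then*

$$\inf_f\operatorname{err}(f)=\varphi(N)=\frac1{c_w}\min_{\pi,f}\mathcal L_w^\pi(f).$$

*In particular, $\inf_{f\in\mathcal O_m}\operatorname{err}(f)=\Phi_m(\alpha)$.*

Once the coupling is optimized, the loss ranks output subspaces exactly as generation does, for every timestep density. The theorem equates optimal values, and its proof uses different predictors for the two problems. For Gaussian data, one predictor solves both.

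### 4.2 Gaussian Data: One Unit Serves Two Eigendirections

**Theorem 2 (Gaussian floor).** *For Gaussian data,*

$$\Phi_m(\alpha)=\sum_{i>m}(s_i-\sigma)_+^2+\sum_{i\le D-m}(\sigma-s_i)_+^2. \tag{3}$$

*This error is attained by a predictor $f^\circ\in\mathcal F_m$ whose trajectories are straight and have constant speed. Moreover, there is a deterministic linear coupling $\pi^\circ$ such that, for every $w$, the pair $(\pi^\circ,f^\circ)$ minimizes $\mathcal L_w^\pi(f)$ over all couplings and all $f\in\mathcal O_m$.*

Thus $m$ units can correct $m$ eigenvalues above $\sigma^2$ together with $m$ eigenvalues below it.

As an example, take $(s_1,s_2,s_3)=(1,\frac12,\frac14)$ and $m=1$. Standard training in $\mathcal F_1$ has error at least $1/32$ for every $\alpha$ and $w$. Now set $\alpha=2/3$, $\nu=(e_1+2e_3)/\sqrt5$ and $u=(2e_1-e_3)/\sqrt5$. The predictor $f^\circ(z;t)=u\nu^\top z/(2-t)$ gives $Z_1=(\frac12I+\frac34u\nu^\top)Z_0$, whose covariance is exactly $H$.

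## 5 The Factor of Two for Gaussian Data

We now compare the floor with the spectral benchmark, explain the gap, and compute the cost of closing it. The data are Gaussian throughout this section. Proofs are in Appendix B.

### 5.1 Optimal Width and Prediction Target

**Corollary 1 (Sharp width gap).** *For every $\alpha\in(0,1]$,*

$$\Psi_{2m}(\alpha)\le\Phi_m(\alpha)\le\Psi_m(\alpha).$$

*Some target has $\Phi_m(\alpha)=0$ if and only if $m\ge\lfloor D/2\rfloor$. Some target has $\Psi_m(\alpha)=0$ if and only if $m\ge D-1$. For $m<\lfloor D/2\rfloor$, the floor is minimized at the trimmed mean*

$$\sigma=\frac1{D-2m}\sum_{i=m+1}^{D-m}s_i.$$

Optimally tuned standard training at width $2m$ is therefore at least as good as any network of output width $m$. The factor two is attained in every odd dimension. For $x$-prediction, (3) gives $\Phi_m(1)=\Psi_m(1)$, so the benchmark cannot be improved at that target.

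### 5.2 Symmetry and the Choice of Subspace

Call a coupling *sign-symmetric* if it is invariant under $(x,\epsilon)\mapsto(Sx,S\epsilon)$ for every $S=\sum_i\pm e_ie_i^\top$. The independent coupling is sign-symmetric. So are the exact, entropic and minibatch optimal transport couplings for the quadratic cost, since their defining problems are invariant and have (almost surely) unique solutions.

**Proposition 1 (Symmetric methods do not beat the benchmark).** *A predictor $f\in\mathcal O_m$ has $\operatorname{err}(f)\ge\Psi_m(\alpha)$ in either of the following cases.*

*(a) It depends on $z$ only through $P_{\mathcal U}z$. This holds whenever $f(\cdot;t)$ is a gradient field for every $t$.*

*(b) It minimizes $\mathcal L_w^\pi$ over $\mathcal O_m$ for a sign-symmetric $\pi$, and the optimal output subspace is unique.*

By Theorem 1, optimizing the coupling leaves the objective $c_w\varphi(N)$ over subspaces. Although nonconvex, it has no spurious local minima.

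**Theorem 3 (Benign subspace landscape).** *For Gaussian data and every $\alpha\in(0,1]$, each local minimizer of $\varphi$ over $(D-m)$-dimensional subspaces is a global minimizer.*

In particular, whenever $\Phi_m<\Psi_m$, every subspace spanned by eigenvectors is improved by some arbitrarily small rotation.

### 5.3 The Transport Cost of a Narrow Network

Without a bottleneck, the least kinetic energy needed to generate $\mu$ is the optimal transport cost $\sum_i(s_i-1)^2$. The next result gives the exact surcharge at width $m$.

**Theorem 4 (Least kinetic energy at width $m$).** *For Gaussian data, suppose that exact generation is possible, that is, $s_{m+1}\le\sigma\le s_{D-m}$. Then*

$$\min_{\substack{f\in\mathcal O_m\\ \operatorname{err}(f)=0}}\int_0^1\mathbb E\|\dot Z_t\|^2dt=\sum_{i=1}^D(s_i-1)^2+\frac2\sigma\sum_{i=1}^m(s_i-\sigma)_+(\sigma-s_{D-m+i})_+,$$

*and $f^\circ$ attains the minimum.*

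Each nonzero term in the second sum comes from a unit that serves two eigendirections. No other pairing, mixing of further directions, or nonlinearity is cheaper.

## 6 Beyond Gaussian Data: Width One versus Full Width

Let $g^\alpha(z;t)=\mathbb E[y^\alpha\mid z_t=z]$ under the independent coupling. For a given output subspace $\mathcal U$, orthogonality shows that the standard loss is minimized by $P_{\mathcal U}g^\alpha$, uniquely up to null sets. The timestep density affects only the choice of $\mathcal U$. We construct data for which every choice fails.

**Theorem 5 (Maximal width gap).** *For every $D\ge2$ and $\delta\in(0,1)$, there is a finite mixture $\mu$ of Gaussians with a common isotropic covariance such that:*

*(a) under $v$-prediction, some $f\in\mathcal O_1$ has $\operatorname{err}(f)<\delta$;*

*(b) for every $\alpha\in(0,1]$ and every subspace $\mathcal U$ of dimension $m<D$,*

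$$\operatorname{err}(P_{\mathcal U}g^\alpha)\ge(1-\delta)(D-m).$$

*In particular, (b) bounds the error of every continuous standard loss minimizer in $\mathcal O_m$, for every $w$.*

In the construction, the first $D-1$ coordinates are nearly white noise. The last coordinate has a much larger scale and stores a label that approximately determines the others. A width-one network keeps the noise it receives and writes the matching label.

Standard training works in the opposite order. It settles the label first, using the noise in the last coordinate alone. It then needs to adjust every other coordinate to match, and cannot do so in the omitted directions. Each of them costs almost its entire variance, or more. The proof is in Appendix C.

## 7 Conclusion and Discussion

The best error of an output bottleneck is determined by the data marginal on the omitted subspace. Standard training also pays for dependence between the omitted and represented directions. This costs at most a factor of two in width for Gaussian data under optimal timestep sampling, and it can cost a factor of $D$ for mixtures. Both factors are sharp.

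**Limitations and future work.** Our results concern population objectives, isotropic noise, exact ODE sampling and a time-independent output subspace. We report no experiments. Theorem 5 allows the network to read all $D$ inputs. Its scale separation is large and is not quantified, so its error is large relative to the variance of the first $D-1$ coordinates but not relative to the total variance. Quantifying the gap for well-conditioned non-Gaussian data remains open. So does the case of transformers, where all tokens share one output subspace.

## A Proofs for Section 4

Eigenvalues are listed in decreasing order, and $H_N$ denotes the compression of $H$ to $N$. We use three standard facts.

- **Interlacing** (Bhatia, 1997). If $B$ is the compression of a symmetric matrix $A$ to a subspace of codimension $k$, then $\lambda_{j+k}(A)\le\lambda_j(B)\le\lambda_j(A)$.
- **Gelbrich's bound** (Gelbrich, 1990). Laws with covariances $A,B$ satisfy $W_2^2\ge\operatorname{tr}A+\operatorname{tr}B-2\operatorname{tr}(A^{1/2}BA^{1/2})^{1/2}$, with equality for centered Gaussians. By von Neumann's trace inequality, the right side is at least $\sum_i(\sqrt{\lambda_i(A)}-\sqrt{\lambda_i(B)})^2$.
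- **Log-majorization** (Bhatia, 1997). If positive nonincreasing sequences satisfy $\prod_{i\le k}p_i\le\prod_{i\le k}p_i'$ for every $k$, then $\sum_ip_i\le\sum_ip_i'$.

Equation (1) is equivalent to $\frac{d}{dt}(Z_t/\rho)=f(Z_t;t)/(\alpha\rho^2)$. Projecting onto $N$ gives

$$P_NZ_t=\rho(t)P_NZ_0. \tag{4}$$

Since $(t/\rho)'=1/\rho^2$, for any vector $h$ we also have

$$Z_t=\rho(t)\epsilon+th\ \text{ solves (1) whenever }\ f(Z_t;t)=\alpha h\ \text{ for all }t. \tag{5}$$

### A.1 Proofs for Section 4.1

*Proof of Theorem 1.* **Lower bounds.** By (4), $P_NZ_1\sim\mathcal N(0,\sigma^2P_N)$. Projection does not increase $W_2$, so $\operatorname{err}(f)\ge\varphi(N)$. Projecting the residual in (2) onto $N$ gives

$$\mathcal L_w^\pi(f)\ge c_w\mathbb E_\pi\|P_Nx-\sigma P_N\epsilon\|^2\ge c_w\varphi(N).$$

**An optimal coupling.** Write $\xi=P_N\epsilon$ and $\eta=P_{\mathcal U}\epsilon$, and fix orthonormal coordinates on $\mathcal U$. By Brenier (1991), there is a gradient $B$ of a convex function on $N$ such that $B(\xi)$ has the law of $P_Nx$. The coupling $(\sigma\xi,B(\xi))$ is optimal, so $\mathbb E\|B(\xi)-\sigma\xi\|^2=\varphi(N)$.

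Successive conditional quantile transforms (the Knothe–Rosenblatt construction) give a Borel map $R(\xi,\eta)\in\mathcal U$ with $x:=B(\xi)+R(\xi,\eta)\sim\mu$. Its coordinate $R_k$ depends only on $(\xi,\eta_1,\dots,\eta_k)$ and is nondecreasing in $\eta_k$.

For $t<1$, the map $(1-t)\xi+tB(\xi)$ is strictly monotone, and $(1-t)\eta_k+tR_k$ is strictly increasing in $\eta_k$. Hence $(\epsilon,t)\mapsto(z_t,t)$ is injective on a Borel set of full measure, and it has a Borel inverse on the image. Define $f(z_t;t)=\alpha(R-\sigma\eta)$ on that image, and $f=0$ elsewhere. The residual in (2) is $\sigma\xi-B(\xi)$, so the loss is $c_w\varphi(N)$.

**A nearly optimal generator.** Truncate each coordinate of $R$, convolve with a smooth compactly supported probability kernel, and add $c\eta$ with $c>0$ small. This gives maps $\widetilde R$ that approximate $R$ arbitrarily well in Gaussian $L^2$. Each is smooth and Lipschitz, has the same triangular dependence, and satisfies $\partial\widetilde R_k/\partial\eta_k\ge c$. Put

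$$Z_t=\rho(t)\xi+(1-t)\eta+t\widetilde R=\rho(t)\epsilon+t(\widetilde R-\sigma\eta).$$

Solving for $\xi,\eta_1,\dots,\eta_m$ in turn shows that $\epsilon\mapsto Z_t$ is a bijection with Lipschitz inverse, uniformly for $t$ in compact subsets of $[0,1)$. Define $f(Z_t;t)=\alpha(\widetilde R-\sigma\eta)\in\mathcal U$. By (5) and the Lipschitz property, $Z_t$ is the unique solution of (1). Finally,

$$\operatorname{err}(f)\le\mathbb E\|Z_1-x\|^2=\varphi(N)+\mathbb E\|\widetilde R-R\|^2.\qquad\square$$

### A.2 Proofs for Section 4.2

*Proof of Theorem 2.* **Lower bound.** If $r_1^2\ge\dots\ge r_n^2$ are the eigenvalues of $H_N$, then $\varphi(N)=\sum_j(r_j-\sigma)^2$. Interlacing gives $s_{j+m}\le r_j\le s_j$, so

$$(r_j-\sigma)^2\ge(s_{j+m}-\sigma)_+^2+(\sigma-s_j)_+^2.$$

Summing over $j\le n$ gives the right side of (3).

**Assigning directions to units.** For $i\le m$, let the block $E_i$ be spanned by $e_i$ if $s_i>\sigma$, together with $e_{n+i}$ if $s_{n+i}<\sigma$. These blocks have dimension at most two. They are mutually orthogonal because no $s_j$ lies on both sides of $\sigma$. The sum of $(s_j-\sigma)^2$ over the eigenvectors in no block is exactly the right side of (3).

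We choose $u_i,v_i\in E_i$ so that, on $E_i$, the matrix $T_i=\sigma I+u_iv_i^\top$ satisfies $T_iT_i^\top=H_{E_i}$.

- If $E_i=\{0\}$, take $u_i=v_i=0$.
- If $E_i=\operatorname{span}(e_j)$, take $u_i=e_j$ and $v_i=(s_j-\sigma)e_j$.
- If $\dim E_i=2$, then $s_i>\sigma>s_{n+i}$, so some unit vector $\nu\in E_i$ has $\nu^\top H\nu=\sigma^2$. Complete it to an orthonormal basis $(\nu,u_i)$ of $E_i$. In this basis the Cholesky factor of $H_{E_i}$ has the form

$$T_i=\begin{pmatrix}\sigma&0\\ c&s_is_{n+i}/\sigma\end{pmatrix}.$$

  Take $v_i=c\nu+(s_is_{n+i}/\sigma-\sigma)u_i$.

In all cases $\kappa_i:=\sigma+v_i^\top u_i$ is positive. When $\sigma>0$,

$$\kappa_i=\frac{s_i^+s_i^-}{\sigma},\qquad s_i^+=\max(s_i,\sigma),\qquad s_i^-=\min(s_{n+i},\sigma). \tag{6}$$

**The predictor.** Define

$$T=\sigma I+\sum_{i\le m}u_iv_i^\top,\qquad f^\circ(z;t)=\alpha\sum_{i\le m}\frac{u_iv_i^\top z}{1-t+t\kappa_i}\in\mathcal F_m.$$

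For $Z_t=(1-t)\epsilon+tT\epsilon$, orthogonality of the blocks gives $v_i^\top Z_t=(1-t+t\kappa_i)v_i^\top\epsilon$. Hence $f^\circ(Z_t;t)=\alpha(T-\sigma I)\epsilon$, and $Z_t$ solves (1) by (5). The covariance $TT^\top$ equals $H$ on the blocks and $\sigma^2I$ on their orthogonal complement. The error is therefore the right side of (3).

**The coupling.** Let $\widehat T$ equal $T$ on the blocks and $H^{1/2}$ on their complement, and let $\pi^\circ$ be given by $x=\widehat T\epsilon$. Since $f^\circ$ reads only the blocks, the residual in (2) is $(T-\widehat T)\epsilon$. The loss is $c_w\Phi_m(\alpha)$, which is minimal by Theorem 1. □

## B Proofs for Section 5

### B.1 Proofs for Section 5.1

*Proof of Corollary 1.* The benchmark $\Psi_m$ is the minimum of $\varphi$ over subspaces spanned by eigenvectors, so $\Phi_m\le\Psi_m$. At least $D-2m$ eigenvectors lie in no block $E_i$, so $\Phi_m\ge\Psi_{2m}$.

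By (3), $\Phi_m=0$ exactly when $s_{m+1}\le\sigma\le s_{D-m}$. Such a $\sigma$ exists exactly when $m+1\ge D-m$, that is, $m\ge\lfloor D/2\rfloor$. At most one $s_j$ equals $\sigma$, so $\Psi_m=0$ is possible exactly when $D-m\le1$.

Finally, (3) is convex in $\sigma$. For $m<\lfloor D/2\rfloor$, it equals $\sum_{i=m+1}^{D-m}(s_i-\sigma)^2$ on $[s_{D-m},s_{m+1}]$. The trimmed mean minimizes this quadratic and lies in the interior of the interval, so it is a global minimizer. □

### B.2 Proofs for Section 5.2

*Proof of Proposition 1.* (a) The component $P_{\mathcal U}Z_t$ solves a closed equation, so $P_{\mathcal U}Z_1$ is independent of $P_NZ_1=\sigma P_NZ_0$. If the error is finite, the covariance of $Z_1$ therefore has the eigenvalue $\sigma^2$ with multiplicity at least $n$. Gelbrich's bound gives $\operatorname{err}(f)\ge\Psi_m$. If $f=\nabla_z\psi$ takes values in $\mathcal U$, then $\psi$ is constant along $N$, so $f$ depends only on $P_{\mathcal U}z$.

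(b) The predictor $Sf(Sz;t)$ has the same loss as $f$ and has output subspace $S\mathcal U$. Uniqueness gives $S\mathcal U=\mathcal U$ for every sign matrix $S$. Thus $P_{\mathcal U}$ is diagonal in the eigenbasis, and $\operatorname{err}(f)\ge\varphi(N)\ge\Psi_m$. □

*Proof of Theorem 3.* Write $\varphi(N)=\operatorname{tr}h(H_N)$ with $h(r)=(\sqrt r-\sigma)^2$. Let $N$ be a local minimizer.

**First-order condition.** Let $\nu\in N$ be a unit eigenvector of $H_N$ with eigenvalue $r$. Rotating $\nu$ toward a unit vector $u\in\mathcal U$ changes $\varphi$ at rate $2h'(r)u^\top H\nu$. Hence either $r=\sigma^2$ or $\nu$ is an eigenvector of $H$. We obtain an orthogonal decomposition

$$N=N_0\oplus\operatorname{span}\{e_j:j\in J\},\qquad H_{N_0}=\sigma^2I,\qquad \varphi(N)=\sum_{j\in J}(s_j-\sigma)^2,$$

with $s_j\ne\sigma$ for $j\in J$. Put $k=\dim N_0$ and $E=\operatorname{span}\{e_i:i\notin J\}$, so that $\dim E=k+m$.

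**Second-order condition.** Suppose that some $j\in J$ has $j\le m$ and $s_j>\sigma$. At most $m-1$ eigenvalues of $H$ exceed $\lambda_j$, so $Q=H-\lambda_jI$ has at least $k+1$ negative eigenvalues on $E$. It is negative definite on the $k$-dimensional subspace $N_0$. Hence there is $u\in E$ with $u^\top Qu<0$ and $u^\top Q\nu=0$ for all $\nu\in N_0$.

Replace $e_j$ by $e_j+\theta u$. This changes only the compression of $H$ to $N_0+\operatorname{span}(e_j+\theta u)$. Let $y=\nu+a(e_j+\theta u)$ with $\nu\in N_0$. For small $\theta$ and some constants $c,C>0$,

$$y^\top Qy=-(\lambda_j-\sigma^2)\|\nu\|^2+a^2\theta^2u^\top Qu\le-c\theta^2\|y\|^2,$$

$$y^\top(H-\sigma^2I)y=2a\theta\,\nu^\top(H-\sigma^2I)u+a^2\big(\lambda_j-\sigma^2+O(\theta^2)\big)\ge-C\theta^2\|y\|^2.$$

The top eigenvalue of this compression tends to $\lambda_j$ as $\theta\to0$, and it is at most $\lambda_j-c\theta^2$. By interlacing and the second inequality, the other $k$ eigenvalues lie in $[\sigma^2-C\theta^2,\sigma^2]$. They contribute $O(\theta^4)$ to $\varphi$, and they are absent if $\sigma=0$. Since $h'(\lambda_j)>0$, the objective strictly decreases, a contradiction.

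The same argument with $Q=\lambda_jI-H$ and $\sigma^2I-H$ excludes any $j\in J$ with $j>D-m$ and $s_j<\sigma$. Every term of $\varphi(N)$ therefore appears in (3), so $\varphi(N)\le\Phi_m$. □

### B.3 Proofs for Section 5.3

*Proof of Theorem 4.* Let $f\in\mathcal O_m$ generate $\mathcal N(0,H)$ exactly. By (4), $H_N=\sigma^2I$.

**Reduction to a Schur complement.** By Jensen's inequality, the kinetic energy is at least

$$\mathbb E\|Z_1-Z_0\|^2=\operatorname{tr}H+D-2\mathbb E\langle Z_1,Z_0\rangle.$$

Write $Z_0=\xi+\eta$ with $\xi\in N$ and $\eta\in\mathcal U$. Linear regression on $P_NZ_1=\sigma\xi$ gives $P_{\mathcal U}Z_1=A\xi+\zeta$, where the covariance $M$ of $\zeta$ is the Schur complement of $H_N$ in $H$. Independence of $\xi$ and $\eta$, followed by Cauchy–Schwarz in an eigenbasis of $M$, yields

$$\mathbb E\langle Z_1,Z_0\rangle=\sigma n+\mathbb E\langle\zeta,\eta\rangle\le\sigma n+\operatorname{tr}M^{1/2}.$$

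**Bounding the Schur complement.** Fix $k\le m$. Let $H'$ be the compression of $H$ to the sum of $N$ and the span of the top $k$ eigenvectors of $M$. Then $\det H'=\sigma^{2n}\prod_{i\le k}\lambda_i(M)$.

Put $r_i=\lambda_i(H')/\sigma^2$. Interlacing with $H$ gives $r_i\le\lambda_i/\sigma^2$, and interlacing with $H_N$ gives $r_i\le1$ for $i>k$. Therefore

$$\prod_{i\le k}\frac{\lambda_i(M)}{\sigma^2}=\prod_{i\le n+k}r_i=\prod_{i\le k}\max(r_i,1)\prod_{i\le n+k}\min(r_i,1)\le\prod_{i\le k}\frac{(s_i^+)^2}{\sigma^2}\cdot\frac{(s_i^-)^2}{\sigma^2}=\prod_{i\le k}\frac{\kappa_i^2}{\sigma^2}.$$

The inequality discards the factors $\min(r_i,1)$ with $i\le n$. By (6), the $\kappa_i$ are nonincreasing. Log-majorization gives $\operatorname{tr}M^{1/2}\le\sum_i\kappa_i$, and hence $\mathbb E\langle Z_1,Z_0\rangle\le\sigma n+\sum_i\kappa_i=\operatorname{tr}T$.

**The optimal value.** The energy is thus at least $\operatorname{tr}H+D-2\operatorname{tr}T$. The constant-speed trajectories of $f^\circ$ attain this bound. Since $\Phi_m=0$, every $e_j$ with $s_j\ne\sigma$ lies in a block, so $\sum_js_j=\sigma D+\sum_i(s_i^++s_i^--2\sigma)$. Also,

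$$\kappa_i=s_i^++s_i^--\sigma-\frac{(s_i^+-\sigma)(\sigma-s_i^-)}{\sigma}.$$

Together these give $\operatorname{tr}T=\sum_js_j-\sigma^{-1}\sum_i(s_i^+-\sigma)(\sigma-s_i^-)$, which proves the formula. □

## C Proofs for Section 6

*Proof of Theorem 5.* We construct the mixture and prove (a). For (b), we show that a trained flow with bounded error chooses its label using one coordinate of the noise.

**Step 1: The mixture.** Choose $\beta\in(0,1/2)$ with $\beta^2(1+\sqrt D)^2<\delta$ and $(1-2\beta)^2>1-\delta$. Let $e$ be the last coordinate vector. Choose $b_1,\dots,b_K\in e^\perp$ whose empirical law is within $W_2$ distance $\beta$ of the standard Gaussian on $e^\perp$, and set $b_{-k}=b_k$. For $L\ge1$ and $k\in\Lambda=\{\pm1,\dots,\pm K\}$, define

$$a_k=b_k+Lk\,e,\qquad x=a_\ell+\beta G,$$

where $\ell$ is uniform on $\Lambda$ and $G\sim\mathcal N(0,I_D)$ is independent of it.

Along each unit vector of $e^\perp$, the projection of $b_\ell$ has $L^2$ norm at least $1-\beta$. Also, $\mathbb E[\ell b_\ell]=0$. Hence

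$$\mathbb E[a_\ell a_\ell^\top]\succeq(1-\beta)^2I_D. \tag{7}$$

For $\sigma=1$, we have $\varphi(e^\perp)\le\beta^2(1+\sqrt D)^2<\delta$. Theorem 1 proves (a) for every $L$.

We show that (b) holds for all large $L$. If not, there is a sequence $L\to\infty$, with targets $\alpha$ and subspaces $\mathcal U$ depending on $L$, along which $n=\dim N\ge1$ is constant and

$$\operatorname{err}(P_{\mathcal U}g^\alpha)<(1-\delta)n. \tag{8}$$

From now on, $\epsilon$ denotes the initial point $Z_0$, and $\epsilon_D=\langle\epsilon,e\rangle$. By gluing, realize $\epsilon$ and $(\ell,G)$ on one probability space so that $(Z_1,x)$ is an optimal coupling. Constants $C$ below do not depend on $L$.

**Step 2: The output subspace almost contains $e$.** Put $\theta=\|P_Ne\|$, and choose a unit vector $\nu\in N$ with $\langle\nu,e\rangle=\theta$. By (4), $\langle\nu,Z_1\rangle=\sigma\langle\nu,\epsilon\rangle$. The variable $\langle\nu,x\rangle-\theta L\ell$ is bounded in $L^2$, so (8) gives

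$$\|\theta L\ell-\sigma\langle\nu,\epsilon\rangle\|_{L^2}\le C.$$

The law of $\ell$ has positive $W_2$ distance from the closed set of centered, possibly degenerate, Gaussian laws. It follows that $\theta L$ is bounded, and then that $\sigma$ is bounded. Thus

$$\|P_Ne\|\le C/L,\qquad\sigma\le C,\qquad\max_k\|P_Na_k\|\le C. \tag{9}$$

**Step 3: A scalar equation for the label coordinate.** Let $q=t^2\beta^2+(1-t)^2$, $\tau=t/\sqrt q$ and $Y=Z_t/\sqrt q$. Since $\tau'=(1-t)q^{-3/2}$, the variable $\tau$ increases from $0$ to $1/\beta$. Gaussian conditioning within each component gives the Bayes velocity at $Z_t$:

$$\bar a+\frac{q'}{2q}(Z_t-t\bar a),\qquad \bar a=\sum_k\omega_ka_k,\qquad \omega_k\propto\exp\big(\tau\langle Y,a_k\rangle-\tfrac12\tau^2\|a_k\|^2\big).$$

For fixed $L$, this field is globally Lipschitz, uniformly in $t\in[0,1]$. The flow of $P_{\mathcal U}g^\alpha$ follows its projection on $\mathcal U$ and obeys (4) on $N$, so the flow is well defined. In the new variables,

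$$P_{\mathcal U}\frac{dY}{d\tau}=P_{\mathcal U}\bar a,\qquad P_NY=\frac{\rho}{\sqrt q}P_N\epsilon.$$

Consequently,

$$Y=\epsilon+\int_0^\tau\bar a+P_Nh,\qquad h=\Big(\frac\rho{\sqrt q}-1\Big)\epsilon-\int_0^\tau P_N\bar a,$$

and (9) gives $\|h\|\le C(1+\|\epsilon\|)$.

Rescale time by $s=L\tau\in[0,L/\beta]$, and define $y(s)=\epsilon_D+\int_0^s\sum_kk\,\omega_k$. On the event $\|\epsilon\|\le R$, the last display and (9) show that $|\langle Y,e\rangle-y|\le C_R/L$. They also show that the component of $Y$ orthogonal to $e$ has norm at most $C_R$. Substituting into the weights and using $\tau=s/L\le1/\beta$, we obtain

$$y'=\sum_kk\,\omega_k,\qquad\omega_k\propto\exp\big(-\tfrac12(y-sk)^2+\Delta_k(s)\big),\qquad|\Delta_k(s)|\le C_R\,s/L. \tag{10}$$

**Step 4: One noise coordinate decides the label.** Let $y^\circ$ solve (10) with $\Delta_k=0$ and $y^\circ(0)=\epsilon_D$. The densities of the mixtures $\frac1{2K}\sum_k\mathcal N(sk,1)$ solve the continuity equation of this smooth bounded field. Hence $y^\circ(s)$ has this mixture law.

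Fix $p>0$. For $s_0>0$, let $\hat k\in\Lambda$ be the label nearest to $y^\circ(s_0)/s_0$. It is a function of $\epsilon_D$ alone. Choose $s_0$ and $R$, independently of $L$, so that $4K^2e^{-s_0^2/8}<1/4$ and the event

$$A=\{\|\epsilon\|\le R,\ |y^\circ(s_0)-s_0\hat k|\le s_0/8\}$$

has probability at least $1-p$.

On $A$, Grönwall's inequality over $[0,s_0]$ gives $y(s_0)-y^\circ(s_0)=O(1/L)$ uniformly. Thus $|y(s_0)-s_0\hat k|<s_0/4$ for large $L$.

Whenever $s\ge s_0$ and $|y-s\hat k|\le s/4$, every $j\ne\hat k$ satisfies $(y-sj)^2-(y-s\hat k)^2\ge s^2/2$. For large $L$, this implies

$$\omega_j\le e^{-s^2/4+2C_Rs/L}\le e^{-s^2/8},\qquad |y'-\hat k|\le4K^2e^{-s^2/8}<\tfrac14.$$

The inequality $|y-s\hat k|\le s/4$ therefore persists until $s=L/\beta$. At that time $Z_1=\beta Y$, so $|\langle Z_1,e\rangle/L-\hat k|\le1/3$ on $A$ for large $L$.

On the other hand, (8) implies $\mathbb E|\langle Z_1,e\rangle/L-\ell|^2=O(L^{-2})$. Since the labels are integers,

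$$\limsup_{L\to\infty}\mathbb P(\ell\ne\hat k)\le p. \tag{11}$$

**Step 5: The omitted noise does not match the label.** Because $\hat k$ depends only on $\epsilon_D$, (9) gives

$$\mathbb E\langle P_N\epsilon,P_Na_{\hat k}\rangle=\mathbb E\big[\epsilon_D\langle P_Ne,P_Na_{\hat k}\rangle\big]=O(1/L).$$

By (9) and Cauchy–Schwarz, replacing $\hat k$ by $\ell$ changes this expectation by at most $C\,\mathbb P(\ell\ne\hat k)^{1/2}$, with $C$ independent of $p$. Since $p$ is arbitrary, (11) shows that $\mathbb E\langle P_N\epsilon,P_Na_\ell\rangle\to0$. Boundedness of $\sigma$ and (7) now give

$$\mathbb E\|\sigma P_N\epsilon-P_Na_\ell\|^2\ge(1-\beta)^2n-o(1).$$

Finally, by the triangle inequality,

$$\operatorname{err}(P_{\mathcal U}g^\alpha)^{1/2}\ge\|\sigma P_N\epsilon-P_Na_\ell\|_{L^2}-\beta\|P_NG\|_{L^2}\ge(1-2\beta)\sqrt n-o(1).$$

This contradicts (8) and proves (b). □
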